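# LONG STEPS IN THE PROJECTION METHOD FOR VARIATIONAL INEQUALITIES AND STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection method for a $k$-cocoercive operator, such as $I-S$ for a $k$-strict pseudo-contraction $S$, with periodic steps $kt_1,\dots,kt_m$ that may exceed the classical bound $2k$. Suppose that at most one $t_i$ exceeds $2$. We prove that the method converges weakly on every solvable problem in Hilbert space if and only if $\sum t_i(2-t_i)\ge0$ and the $t_i$ are not all $2$. With consecutive long steps this test remains exact for linear unconstrained problems, but it fails for nonlinear ones. The number of steps of size $k$ needed to compensate a run $ks_1,\dots,ks_r$ with $r\geq 2$ and all $s_j\ge4$ is $\prod(s_j-1)^2$, up to an absolute constant factor. As an application, we enlarge the step range of Jeong's algorithm for systems of variational inequalities in uniformly convex and $q$-uniformly smooth Banach spaces.

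*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J26.

*Key words and phrases:* strict pseudo-contraction, variational inequality, projection method, Mann iteration, long steps.

## 1. Introduction

In what follows, $E$ is a real smooth Banach space, $H$ is a real Hilbert space, and $C$ is a nonempty closed convex subset of the space at hand. We write $j_q$ for the duality mapping of order $q>1$, $J=j_2$, and $Fix(S)$ for the fixed point set of $S$. A mapping $S:C\to C$ is a *$k$-strict pseudo-contraction*, $k>0$, if $A=I-S$ satisfies
$$\langle Ax-Ay,j_q(x-y)\rangle\ge k\|Ax-Ay\|^q,\qquad x,y\in C. \tag{1.1}$$
In Hilbert space we take $q=2$, and any $A:C\to H$ satisfying (1.1) is called *$k$-cocoercive*.

Let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Following work of Verma [18] and of Ceng, Wang and Yao [4], Jeong [10] studied a system of two variational inequalities whose solutions correspond to the fixed points of
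$$D=Q_C(I-\lambda A)\,Q_C(I-\mu A).$$
For a nonexpansive $T:C\to C$, he proved strong convergence of
$$x_1=u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta Tx_n+(1-\delta)Dx_n] \tag{1.2}$$
when $\lambda$ and $\mu$ are small enough to make each factor of $D$ nonexpansive. In Hilbert space his range is the square $0<\lambda,\mu<2k$.

The two factors of $D$ contain the *same* operator with *different* steps. This suggests a question: **can a short step pay for a step that is too long, and at what price?**

We treat it for any number of steps. Let $A:C\to H$ be $k$-cocoercive, and let $f:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous with $\operatorname{dom}f\subset C$. Put $\Omega=\{p:-Ap\in\partial f(p)\}$ and consider
$$x_1\in C,\qquad x_{n+1}=\operatorname{prox}_{kt_nf}(x_n-kt_nAx_n),\qquad t_n>0. \tag{1.3}$$
If $f$ is the indicator function of $C$, this is the projection method. If $C=H$ and $f=0$, it is Mann's iteration for the nonexpansive mapping $I-2kA$, with parameters $t_n/2$.

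Call $t_n$ *short* if $t_n\le2$ and *long* otherwise. Call $\{t_n\}$ *safe* if (1.3) converges weakly to a point of $\Omega$ for all $H,C,A,f,x_1$ with $\Omega\ne\emptyset$. We write
$$\eta(t)=t(2-t)=1-(t-1)^2.$$

The classical theorem on Mann's iteration assumes that all steps are short and that $\sum\eta(t_n)=\infty$ (Groetsch [9], Reich [13]; see also [2]). Santamaria's recent sharp theorem for extended Douglas–Rachford splitting [17] likewise keeps every parameter within a pointwise bound. Long steps have been admitted in the following settings.

- Giselsson [6] allows steps up to $4k$, provided that the update is under-relaxed.
- Grimmer [8], Altschuler and Parrilo [1], and Bok and Altschuler [3] use long steps when $A$ is the gradient of a convex function.
- Combettes and Madariaga [5] allow random relaxation parameters, independent of the past, with $\mathbb E\,\eta(t_n)\ge0$. Independence lets them factor this expectation out of the Fejér inequality.

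These results do not cover (1.3) with deterministic long steps and a general cocoercive $A$. For a sequence of period $m$, the deterministic counterpart of the condition in [5] is
$$\sum_{i=1}^m\eta(t_i)\ge0\quad\text{and}\quad(t_1,\dots,t_m)\ne(2,\dots,2). \tag{1.4}$$

We prove that (1.4) is equivalent to safety when each period has at most one long step (Theorem 3.2). For two alternating steps, the safe region is therefore the positive part of the closed disc circumscribed about Jeong's square, with the point $(2k,2k)$ removed. This follows from a criterion in which short steps add to a budget and long steps divide it (Theorem 3.1).

The division reflects a real obstruction. For a run of steps $s_j\ge4$ compensated by steps equal to $1$, the criterion is optimal up to an absolute constant, and (1.4) can underestimate the cost exponentially (Theorem 3.3). Section 4 returns to (1.2).

## 2. Preliminaries

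Replacing $(A,f)$ by $(kA,kf)$, we assume $k=1$ until Section 4. Given $p\in\Omega$, we may also replace $A$ by $A-Ap$ and $f$ by $f-f(p)+\langle Ap,\cdot-p\rangle$. This changes neither (1.3) nor $\Omega$. After a translation we have
$$p=0,\qquad A0=0,\qquad f\ge f(0)=0. \tag{2.1}$$

Consider one step $x^+=\operatorname{prox}_{tf}(x-tAx)$ from a point $x$ with a subgradient $b\in\partial f(x)$. Put
$$a=Ax,\qquad a^+=Ax^+,\qquad g=\frac{x-x^+}{t},\qquad b^+=g-a\in\partial f(x^+),$$
and let $\rho=\|a+b\|$ and $\rho^+=\|a^++b^+\|$. The first lemma extends the familiar monotonicity of the residual under short steps.

**Lemma 2.1.** *We have $\|g\|\le\rho$ and*
$$(\rho^+)^2\le\|g\|^2-\Big(\frac2t-1\Big)\|a^+-a\|^2. \tag{2.2}$$
*Consequently $\rho^+\le\max\{1,t-1\}\rho$.*

*Proof.* Monotonicity of $\partial f$ gives $\langle b^+-b,g\rangle\le0$. Hence $\|g\|^2\le\langle a+b,g\rangle$, and so $\|g\|\le\rho$. Cocoercivity gives $\|a^+-a\|^2\le-t\langle a^+-a,g\rangle$. Expanding $(\rho^+)^2=\|g+(a^+-a)\|^2$ now yields (2.2). If $t>2$, insert $\|a^+-a\|\le t\|g\|$ in (2.2). ∎

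Adding a function value to the squared distance is a standard device in the analysis of splitting methods; see, for example, [17]. The coefficient $4$ below makes one function work on both sides of $t=2$.

**Lemma 2.2.** *Assume (2.1). Put $V(x)=\|x\|^2+4f(x)$ and $\sigma=\langle a,x\rangle-\|a\|^2\ge0$. Let $c=b^+$ if $t\le2$, and $c=b$ if $t>2$. Then*
$$V(x^+)\le V(x)-\eta(t)\|a+c\|^2-2t\big(\sigma+f(x)+\|b^+\|^2\big).$$

*Proof.* Take squared norms in $x^++tb^+=x-ta$ and use $\langle b^+,x^+\rangle\ge f(x^+)$. This gives
$$V(x^+)\le\|x\|^2-\eta(t)\|a\|^2-2t\sigma-t^2\|b^+\|^2+2(2-t)f(x^+). \tag{2.3}$$
By convexity,
$$f(x)-t\langle b,g\rangle\le f(x^+)\le f(x)-t\langle b^+,g\rangle.$$
Use the upper bound if $t\le2$ and the lower bound if $t>2$. In both cases
$$2(2-t)f(x^+)\le(4-2t)f(x)-2\eta(t)\langle c,g\rangle.$$
Since $g=a+b^+$, we also have
$$\|a\|^2+2\langle c,g\rangle=\|a+c\|^2+\|b^+\|^2-\|c-b^+\|^2.$$
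Substitute these two relations in (2.3). The claim follows because $\eta(t)+t^2=2t$, and because $\eta(t)\|c-b^+\|^2\le0$ in both cases. ∎

**Lemma 2.3.** *Let $\{t_n\}$ have period $m$. Then (1.3) converges to a zero of $A$ for all linear cocoercive problems with $C=H$ and $f=0$ if and only if (1.4) holds.*

*Proof.* Write $A=(I-R)/2$, where $R$ is a linear contraction. One period applies $P(R)$, where $P(z)=\prod_i\big(1+t_i(z-1)/2\big)$. We have
$$|P(e^{2i\theta})|^2=\prod_{j=1}^m\big(1-\eta(t_j)\sin^2\theta\big). \tag{2.4}$$
If (1.4) fails, this is at least $1$ for small $\theta>0$. The rotation of the plane through $2\theta$ is then a counterexample.

If (1.4) holds, the arithmetic–geometric mean inequality shows that (2.4) is less than $1$ whenever $\sin\theta\ne0$. By Sz.-Nagy's theorem, the complexification of $R$ has a unitary power dilation. The spectral theorem then gives $\|P(R)\|\le1$ and $P(R)^n(I-R)x\to0$ for every $x$. Since $H=\ker(I-R)\oplus\overline{\operatorname{ran}(I-R)}$, the iterates converge strongly to a zero of $A$. ∎

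The following known results are needed only in Section 4.

**Lemma 2.4.** ([19]) *If $E$ is $q$-uniformly smooth, there is $c_q>0$ such that*
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+c_q\|y\|^q,\qquad x,y\in E.$$

**Lemma 2.5.** ([14]; see Steps 4 and 5 in [10]) *Let $E$ be uniformly smooth, and let $W:C\to C$ be nonexpansive with $F=Fix(W)\ne\emptyset$. There is a unique sunny nonexpansive retraction $Q_F:C\to F$. If $\{x_n\}\subset C$ is bounded and $x_n-Wx_n\to0$, then*
$$\limsup_n\langle u-Q_Fu,J(x_n-Q_Fu)\rangle\le0,\qquad u\in C.$$

**Lemma 2.6.** ([16], based on [12]) *Let $h_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $h_{n+1}\le(1-\alpha_n)h_n+\alpha_ne_n$. Suppose that $\limsup_je_{n_j}\le0$ along every subsequence with $\liminf_j(h_{n_j+1}-h_{n_j})\ge0$. Then $h_n\to0$.*

## 3. Main results

We begin with a sufficient condition that does not require periodicity.

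**Theorem 3.1.** *Suppose that $\{t_n\}$ satisfies the following conditions.*

*(C1) $0<\inf t_n\le\sup t_n<\infty$. Moreover, for some $\varepsilon>0$ and some $m$, any $m$ consecutive terms include one that is at most $2-\varepsilon$.*

*(C2) For some $w_1\ge1$, the recursion*
$$w_{n+1}=\begin{cases}w_n+t_n(2-t_n),&t_n\le2,\\ w_n/(t_n-1)^2,&t_n>2,\end{cases}$$
*gives $w_n\ge1$ for all $n$.*

*Then $\{t_n\}$ is safe.*

*Proof.* Assume (2.1). For $n\ge2$, the preceding step supplies a subgradient $b_n\in\partial f(x_n)$. Define $a_n,g_n,\rho_n,\sigma_n$ as in Section 2, and put
$$\Phi_n=V(x_n)+(w_n-1)\rho_n^2\ \ge\ \|x_n\|^2.$$

(Step 1.) *The sequence $\{\Phi_n\}$ is nonincreasing.* Write $\Delta_n=2t_n(\sigma_n+f(x_n)+\|b_{n+1}\|^2)\ge0$. Suppose that $t_n\le2$. Lemma 2.1 gives $\rho_{n+1}\le\rho_n$ and
$$\eta(t_n)\rho_{n+1}^2\le\eta(t_n)\|g_n\|^2-(2-t_n)^2\|a_{n+1}-a_n\|^2.$$
Together with Lemma 2.2, this yields
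$$\Phi_{n+1}\le\Phi_n-\Delta_n-(2-t_n)^2\|a_{n+1}-a_n\|^2. \tag{3.1}$$
Suppose instead that $t_n>2$. Since $w_{n+1}\ge1$, the same two lemmas give
$$\Phi_{n+1}\le V(x_n)+\big[(t_n-1)^2-1+(w_{n+1}-1)(t_n-1)^2\big]\rho_n^2-\Delta_n=\Phi_n-\Delta_n. \tag{3.2}$$

(Step 2.) *We have $a_n\to0$ and $f(x_n)\to0$.* By Step 1, $\{x_n\}$ is bounded, and hence so is $\{a_n\}$. Summing (3.1) and (3.2) shows that $\sigma_n$, $f(x_n)$ and $b_n$ tend to $0$. It also shows that $a_{n+1}-a_n\to0$ along $K=\{n:t_n\le2-\varepsilon\}$. Now
$$\sigma_{n+1}-\sigma_n=\langle a_{n+1}-a_n,\,x_{n+1}-a_{n+1}-a_n\rangle-t_n\langle a_n,b_{n+1}\rangle-t_n\|a_n\|^2.$$
Therefore $a_n\to0$, and so $\rho_n\to0$, along $K$.

Every large index comes at most $m$ steps after an index in $K$. By Lemma 2.1, each step multiplies $\rho_n$ by a bounded factor. Thus $\rho_n\to0$ and $a_n\to0$ along the whole sequence.

(Step 3.) *The sequence $\{x_n\}$ converges weakly to a point of $\Omega$.* Let $\bar x\in C$ be a weak cluster point. Lower semicontinuity gives $f(\bar x)=0$. Passing to the limit along the subsequence in
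$$\|a_n-A\bar x\|^2\le\langle a_n-A\bar x,x_n-\bar x\rangle$$
gives $A\bar x=0$. Hence $\bar x\in\Omega$.

Normalizing at $\bar x$ changes $A$ and $f$ only by a translation. By Step 1, the sequence
$$\|x_n-\bar x\|^2+4f(x_n)+(w_n-1)\rho_n^2$$
therefore converges. If $\bar x'$ is another weak cluster point, subtraction shows that $\langle x_n,\bar x-\bar x'\rangle$ converges. Comparing its limits along the two subsequences gives $\bar x=\bar x'$. ∎

**Theorem 3.2.** *Let $\{t_n\}$ have period $m$.*

*(a) Suppose that a period consists of short steps $t_1,\dots,t_M$ followed by long steps $s_1,\dots,s_r$, with $r\ge1$. The sequence is safe if*
$$1+\sum_{i=1}^Mt_i(2-t_i)\ge\prod_{j=1}^r(s_j-1)^2. \tag{3.3}$$

*(b) If a period contains at most one long step, the sequence is safe if and only if (1.4) holds.*

*Proof.* (a) Inequality (3.3) forces some $t_i<2$, so (C1) holds. Take $w_1=1$. If a period starts with $w\ge1$, then $w$ does not decrease during the short steps. It decreases during the long steps and, by (3.3), ends at a value at least $1$. Thus (C2) holds.

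(b) Necessity follows from Lemma 2.3. If there is no long step, (1.4) implies (C1), and (C2) is automatic. If there is one, discard finitely many steps so that it comes last in the period. Then (3.3) reads $\sum_{i=1}^m\eta(t_i)\ge0$. ∎

**Remark 3.1.** By Lemma 2.3, every safe sequence of period $m$ satisfies $\sum(t_i-1)^2\le m$. For $m\ge2$, the largest step in such a sequence is thus exactly $1+\sqrt m$, attained by $(1,\dots,1,1+\sqrt m)$. The mean step of a safe periodic sequence is always less than $2$, and we make no claim of acceleration.

In view of Lemma 2.3, one might hope to replace the product in (3.3) by a sum. The next theorem shows that the product is needed.

**Theorem 3.3.** *Let $r\ge2$ and $s_1,\dots,s_r\ge4$. Put*
$$\Pi=\prod_{j=1}^r(s_j-1)^2,\qquad\Sigma=\sum_{j=1}^rs_j(s_j-2).$$
*Consider the periodic sequence whose period consists of $M\ge1$ steps equal to $1$, followed by $s_1,\dots,s_r$.*

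*(a) It is safe if $M\ge\Pi-1$.*

*(b) It is not safe if $M\le10^{-10}\Pi$.*

*(c) If $\Sigma\le M\le10^{-10}\Pi$, it converges on every linear unconstrained problem. Nevertheless, there is a nonexpansive self-mapping $R$ of a Euclidean space, with $R0=0$, such that (1.3) with $A=(I-R)/2$ and $f=0$ has a nonconstant periodic orbit.*

*Proof.* Part (a) is Theorem 3.2(a). Condition (1.4) reads $M\ge\Sigma$. Hence Lemma 2.3 gives (b) when $M<\Sigma$, and it also gives the first claim of (c). It remains to construct $R$ when $\Sigma\le M\le10^{-10}\Pi$.

As in [7, 15], it suffices to define $R$ on a finite set and then extend it. The orbit will have two coordinates. During the short steps, the first moves slowly and stays in a half-space. The first long step pushes it out, and the overshoot is passed to the second coordinate. The remaining long steps amplify this coordinate until there is room to send the point back to its start.

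Put
$$N=M-1,\qquad\omega=M^{-1/2},\qquad\ell=\frac{s_1\omega}{500},\qquad\Pi_0=\prod_{j=2}^r(s_j-1),\qquad\nu=(-1)^r.$$
From $M\ge\Sigma$ we get $M\ge16$, $s_1\le M/2$ and $s_1^2\le2M$. In particular $\ell\le1$. Bernoulli's inequality gives
$$\cos^M\theta\ge(1-\omega^2/2)^M\ge\tfrac12,\qquad0\le\theta\le\omega. \tag{3.4}$$

(Step 1.) *An auxiliary nonexpansive mapping.* Let $X=L^2([0,\omega];\mathbb C)$, with the real inner product
$$\langle z,z'\rangle=\frac1\omega\int_0^\omega\operatorname{Re}(z\overline{z'})\,d\theta.$$
Let $U$ be multiplication by $e^{2i\theta}$, and let $v=i\cos^N\theta$, so that $\|v\|\le1$. Writing $\operatorname{med}$ for the median of three numbers, define
$$d(z)=\operatorname{med}\Big\{0,\frac{\langle z,v\rangle}{100},\ell\Big\},$$
$$R_0(z,y)=\Big(U\Big(z-\frac{d(z)}{100}v\Big),\ \operatorname{med}\{-y-\ell,\ d(z),\ -y+\ell\}\Big)$$
on $X\oplus\mathbb R$. Let $\Delta$ denote differences between the values at two points. Projection onto an interval is firmly nonexpansive, so $\Delta d\,\langle\Delta z,v\rangle/100\ge(\Delta d)^2$. Hence
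$$\Big\|\Delta z-\frac{\Delta d}{100}v\Big\|^2\le\|\Delta z\|^2-(\Delta d)^2.$$
The second coordinate of $R_0$ changes by at most $\max\{|\Delta y|,|\Delta d|\}$. Thus $R_0$ is nonexpansive. Also $R_00=0$, and $(z',y')=R_0(z,y)$ satisfies
$$\|z'\|\le\|z\|,\qquad|y'+y|\le\ell. \tag{3.5}$$
In Steps 2–4, a step of size $t$ means the mapping $x\mapsto x+\frac t2(R_0x-x)$.

(Step 2.) *The short steps.* Put $z_n=(e^{i\theta}\cos\theta)^{n-N}$ for $0\le n\le N$. By (3.4), $\|z_n\|\le2$. Since $\cos^n\theta$ is nonnegative and nonincreasing on $[0,\omega]$, the second mean value theorem gives
$$\langle z_n,v\rangle=-\frac1\omega\int_0^\omega\sin((N-n)\theta)\cos^n\theta\,d\theta\le0.$$
So $d(z_n)=0$. For $1\le n\le N$, put $y_n=\nu2^{-n}\ell$ and $x_n=(z_n,y_n)$. As $(1+e^{2i\theta})/2=e^{i\theta}\cos\theta$, a step of size $1$ takes $x_n$ to $x_{n+1}$ for $1\le n<N$.

(Step 3.) *The long steps.* For $1\le j\le r$, obtain $x_{N+j}=(z_{N+j},y_{N+j})$ from $x_{N+j-1}$ by a step of size $s_j$. Since $z_N=1$, we have $z_{N+1}=1+\frac{s_1}2(e^{2i\theta}-1)$. By (3.4),
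$$\langle z_{N+1},v\rangle=\frac{s_1}\omega\int_0^\omega\sin\theta\cos^M\theta\,d\theta\ge\frac{s_1(1-\cos\omega)}{2\omega}\ge\frac{s_1\omega}5=100\ell.$$
Thus $d(z_{N+1})=\ell$. Moreover,
$$|y_{N+1}|\le s_12^{-M}\ell\le M2^{-M-1}\ell\le\ell/100.$$
The second coordinate of $R_0x_{N+1}$ is at least $\ell-|y_{N+1}|$. Therefore
$$y_{N+2}-\ell\ge\Big(\frac{s_2}2-1\Big)\ell-(s_2-1)|y_{N+1}|\ge\frac{(s_2-1)\ell}4.$$
For $j\ge3$, (3.5) gives $|y_{N+j}+(s_j-1)y_{N+j-1}|\le s_j\ell/2$. Since $s_j\ge4$, induction shows that $y_{N+j}$ has sign $(-1)^j$ and that
$$|y_{N+j}|-\ell\ge(s_j-1)\big(|y_{N+j-1}|-\ell\big). \tag{3.6}$$
Write $y_{N+r}=\nu Y$. Then
$$Y\ge\frac{\ell\,\Pi_0}4\ge\frac{\sqrt{\Pi/M}}{2000}\ge50. \tag{3.7}$$

(Step 4.) *Bounds on the orbit.* Put $y_0=\nu Y/4$ and $x_0=(z_0,y_0)$. Since $d(z_0)=0$ and $Y/4\ge\ell$, a step of size $1$ takes $x_0$ to $x_1$. We claim that
$$\nu y_n\le Y/4\quad(0\le n<N+r),\qquad\|z_n\|\le Y/8\quad(0\le n\le N+r). \tag{3.8}$$

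For $1\le n\le N+1$ we have $|y_n|\le\ell$. If $r\ge3$, then $\nu y_{N+r-1}<0$. For $N+2\le n\le N+r-2$, (3.6) gives $|y_n|\le\ell+Y/9$. These facts and (3.7) prove the first bound.

For the second bound, write
$$z_{N+j}=\chi_jz_{N+j-1}-\frac{s_j}{200}\,d(z_{N+j-1})\,Uv,\qquad\chi_j=1+\frac{s_j}2(e^{2i\theta}-1).$$
Here
$$1\le|\chi_j|^2=1+s_j(s_j-2)\sin^2\theta\le\exp\big(s_j(s_j-2)/M\big),$$
so $\prod_j\|\chi_j\|_\infty\le e^{1/2}<2$. Also $d(z_N)=0$, and $\sum_{j\ge2}s_j\le\frac43\sum_{j\ge2}(s_j-1)\le\frac43\Pi_0$. By (3.7),
$$\|z_{N+j}\|\le2+\frac{\ell\,\Pi_0}{75}\le\frac{7Y}{75}<\frac Y8.$$
Together with $\|z_n\|\le2$ for $n\le N$, this proves (3.8).

(Step 5.) *Closing the orbit.* Write $x_*=x_{N+r}$. Define $R=R_0$ on $\{0,x_0,\dots,x_{N+r-1}\}$, and put
$$Rx_*=2x_0-x_*=(2z_0-z_{N+r},\ -\nu Y/2).$$
Let $x=(z,y)$ be one of the other points, and put $h=Y-\nu y$. By (3.8), $\|x_*-x\|\ge h\ge3Y/4$.

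By (3.5) and (3.8), the first coordinates of $Rx_*$ and $Rx$ differ by at most $Y/2$. Their second coordinates differ by at most $h-Y/2+\ell\le h-3Y/8$. Hence
$$\|Rx_*-Rx\|^2\le\frac{Y^2}4+\Big(h-\frac{3Y}8\Big)^2=h^2-\frac34hY+\frac{25}{64}Y^2<h^2.$$
So $R$ is nonexpansive on this finite set. By Kirszbraun's theorem [11], it extends to a nonexpansive self-mapping of the finite-dimensional span of these points and their images.

For $A=(I-R)/2$, the $M$ steps of size $1$ take $x_*$ through $x_0,\dots,x_N$. The long steps then return to $x_*$. This completes the proof. ∎

**Remark 3.2.** The order of the steps matters. Eight steps equal to $1$ followed by one equal to $4$ form a safe period. Take thirteen such periods and move all the $4$'s to the end. The resulting period admits a nonconstant cycle, because $\Sigma=M=104<10^{-10}9^{13}$.

We have not optimized the constant $10^{-10}$, and we do not determine the threshold for runs containing steps between $2$ and $4$.

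## 4. Applications

We return to (1.2), with general $k$ and $A=I-S$. We assume that $\delta\in(0,1)$ and that $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy the conditions of [10]:

(H1) $\alpha_n+\beta_n+\gamma_n=1$;

(H2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(H3) $0<\liminf\beta_n\le\limsup\beta_n<1$.

Put $\tau=(qk/c_q)^{1/(q-1)}$. Theorem 3.1 of [10] requires $\lambda,\mu<\min\{1,\tau\}$. In the next theorem, $\lambda$ may exceed $\tau$.

**Theorem 4.1.** *Let $E$ be uniformly convex and $q$-uniformly smooth, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Let $S:C\to C$ be a $k$-strict pseudo-contraction with $Fix(S)\ne\emptyset$. Let $T:C\to C$ be nonexpansive, with $F=Fix(T)\cap Fix(D)\ne\emptyset$. Suppose that $\lambda,\mu>0$ satisfy*
$$\mu\le1,\qquad\mu<\tau,\qquad c_q(\lambda^q+\mu^q)\le qk(\lambda+\mu).$$
*Then $Fix(D)=Fix(S)$, and (1.2) converges strongly to $Q_Fu$.*

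*Proof.* Put $\xi(s)=qks-c_qs^q$, so that $\xi(\mu)>0$ and $\xi(\lambda)+\xi(\mu)\ge0$. By Lemma 2.4 and (1.1),
$$\|(I-sA)x-(I-sA)x'\|^q\le\|x-x'\|^q-\xi(s)\|Ax-Ax'\|^q,\qquad s>0. \tag{4.1}$$
In particular, $G=I-\mu A$ is nonexpansive. It maps $C$ into $C$ because $\mu\le1$.

(Step 1.) *The mapping $D$ does not increase distances to points of $Fix(S)$.* Let $x\in C$, $y=Gx$ and $p\in Fix(S)$. Then
$$\mu\|Ay\|=\|Gx-Gy\|\le\|x-y\|=\mu\|Ax\|.$$
Two applications of (4.1) give
$$\|Dx-p\|^q\le\|x-p\|^q-\big(\xi(\mu)+\xi(\lambda)\big)\|Ay\|^q\le\|x-p\|^q.$$

(Step 2.) *The displacement $x-Dx$ controls $Ax$.* By (1.1), $A$ is Lipschitz with constant $L=k^{-1/(q-1)}$. Taking $y=-2x$ in Lemma 2.4 gives $c_q\ge q2^{1-q}$, and hence $\tau\le2/L$. Strict concavity of $\xi$, together with $\mu<\tau$, gives $(\lambda+\mu)/2<\tau$. Therefore
$$\kappa:=\frac1\lambda+\frac1\mu-L\ge\frac4{\lambda+\mu}-L>0.$$

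Let $y=Gx$ and $z=Dx=Q_C(y-\lambda Ay)$. A sunny nonexpansive retraction satisfies $\langle v-Q_Cv,J(y-Q_Cv)\rangle\le0$ for all $v\in E$ and $y\in C$ (see [10, Proposition 2.1]). Thus
$$\|y-z\|^2\le\lambda\langle Ay,J(y-z)\rangle.$$
Inserting $Ay=-(y-z)/\mu+(x-z)/\mu+(Ay-Ax)$, we obtain
$$\Big(\frac1\lambda+\frac1\mu\Big)\|y-z\|\le\frac1\mu\|x-z\|+L\|x-y\|.$$
Since $\|y-z\|\ge\|x-y\|-\|x-z\|$, it follows that
$$\kappa\mu\|Ax\|\le\Big(\frac1\lambda+\frac2\mu\Big)\|x-Dx\|. \tag{4.2}$$
In particular, $Fix(D)=Fix(S)$.

(Step 3.) *Convergence.* The mapping $W=\delta T+(1-\delta)G$ is nonexpansive, and $Fix(W)=F$ by strict convexity. Let $p=Q_Fu$, and write
$$x_{n+1}=\alpha_nu+(1-\alpha_n)v_n.$$
Here $v_n$ is a convex combination of $x_n$, $Tx_n$ and $Dx_n$ whose weights are bounded away from $0$. By Step 1, all three points lie within distance $\|x_n-p\|$ of $p$. So $\{x_n\}$ is bounded, and $h_n=\|x_n-p\|^2$ satisfies
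$$h_{n+1}\le(1-\alpha_n)h_n+2\alpha_n\langle u-p,J(x_{n+1}-p)\rangle.$$

Consider a subsequence along which $\liminf(h_{n+1}-h_n)\ge0$. Since $x_{n+1}-v_n\to0$, we have $\|x_n-p\|-\|v_n-p\|\to0$ along it. Uniform convexity then gives $x_n-Tx_n\to0$ and $x_n-Dx_n\to0$, and (4.2) gives $Ax_n\to0$. Consequently $x_{n+1}-x_n\to0$ and $x_{n+1}-Wx_{n+1}\to0$ along the subsequence. Lemmas 2.5 and 2.6 yield $x_n\to p$. ∎

We do not know whether this range is optimal in non-Hilbertian spaces. In Hilbert space it is optimal when the shorter step comes first and $k\le1/2$. The latter is the usual range for strict pseudo-contractions, with $k=1/2$ corresponding to nonexpansive mappings.

**Theorem 4.2.** *Let $0<k\le1/2$ and $0<\mu\le\lambda$. The following are equivalent.*

*(a) In every Hilbert space, (1.2) converges strongly to the metric projection $P_Fu$ for all $C,S,T,u$ as in Theorem 4.1, all $\delta\in(0,1)$, and all parameters satisfying (H1)–(H3).*

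*(b) $(\lambda-k)^2+(\mu-k)^2\le2k^2$.*

*Proof.* Assume (b). Here $q=2$, $c_2=1$ and $\tau=2k\le1$, so Theorem 4.1 applies unless $\lambda=\mu=2k$. In that case $D$ is nonexpansive, and Step 3 of its proof applies with $D$ in place of $G$.

Suppose that (b) fails. Take $C=H=\mathbb C$, $T=I$ and $u\ne0$. Let $S=I-A$, where $kA$ is multiplication by $(1-e^{2i\theta})/2$. By (2.4), for small $\theta>0$ the mapping $D$ is multiplication by a number $\zeta$ with $|\zeta|>1$. Hence $F=\{0\}$.

Choose $\delta=\beta_n=\varepsilon$ and $\alpha_n=\varepsilon/n$. Then $x_{n+1}=\alpha_nu+\zeta_nx_n$, where $\zeta_n\to\zeta$ uniformly in $n$ as $\varepsilon\to0$. For small $\varepsilon$ we thus have $|\zeta_n|\ge1+\varepsilon$ for all $n$. Induction gives $|x_n|\ge|u|$, so (a) fails. ∎
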